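\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Kc}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Self-normalized sums and other analytic functions]{Absolute Continuity for Self-normalized Sums and Other Analytic Functions of Free Variables with Densities on Compact Intervals}
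\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\dots,X_n$ be free self-adjoint random variables whose distributions are absolutely continuous and have compact intervals as supports. We prove that every non-scalar self-adjoint element obtained from them by algebraic operations and repeated holomorphic functional calculus has an absolutely continuous distribution. This covers the free self-normalized sum for every $n\geq2$. If the densities of the $X_i$ are bounded, then that sum has a bounded density, and every non-zero element built by these operations has an inverse in $\mathcal{L}^p$ for some $p>0$. The proof replaces an infinite-dimensional critical point problem by countably many finite-dimensional ones.
\end{abstract}

\maketitle

\section{Introduction}

For free self-adjoint random variables $X_1,\dots,X_n$, put
\begin{equation}\label{eq:sns}
S_n:=\sum_{i=1}^nX_i,\qquad V_n:=\Big(\sum_{i=1}^nX_i^2\Big)^{1/2},\qquad U_n:=V_n^{-1/2}S_nV_n^{-1/2}.
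\end{equation}
Neufeld \cite{Neu} introduced the \emph{self-normalized sum} $U_n$ and proved, under Lyapunov-type conditions, that it is asymptotically semicircular. Here we keep $n$ fixed and ask whether $U_n$ has a density. Because of the square roots, the regularity theory of polynomials and rational functions in free variables does not apply. We answer the question for $U_n$ and for all other analytic functions at once, for bounded variables that have densities and whose supports are intervals.

\subsection{Regularity of polynomials and rational functions}

The atoms of a sum of two free variables were determined by Bercovici and Voiculescu \cite{BV}. Belinschi \cite{Bel} showed that such a sum has no singular continuous part if neither summand is scalar.

For general functions, atoms are the best understood part of the distribution. Extending work of Linnell \cite{Lin} on free groups, Shlyakhtenko and Skoufranis \cite{SS} proved that matrices of polynomials in free non-atomic variables have kernels of integer dimension. This is called the strong Atiyah property. Absence of atoms was extended beyond freeness in \cite{CS,MSW}, and to rational functions by Mai, Speicher, and Yin \cite{MSY}.

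Two recent papers go beyond rational functions and are the closest to ours. Augat, Martin, Tornes, and Shamovich \cite{AMTS} realize skew fields generated by analytic functions on a non-commutative ball as algebras of affiliated operators. Bunina, Miasnikov, and Muliarchyk \cite{BMM} prove the strong Atiyah conjecture for torsion-free subgroups of hyperbolic groups, by a construction that extends to exponentially square-summable coefficients.

Statements about kernels leave open whether a distribution has a singular continuous part, and how much mass it puts near a point. For polynomials in semicircular variables, both questions are settled by the algebraicity of the Cauchy transform \cite{SS}. Charlesworth and Shlyakhtenko \cite{CS} obtained absolute continuity for certain polynomials from dual systems. Banna and Mai \cite{BM} proved H\"older continuity for polynomials under finite free Fisher information. These arguments use a finite linearization or a finite degree, and $U_n$ comes with neither. We know of no earlier answer to either question for general analytic functions, even of semicircular variables.

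\subsection{Regularity of analytic functions -- Main results}

Let $X=(X_1,\dots,X_n)$ generate a tracial $W^*$-probability space $(\cA,\varphi)$, and let $\cC$ be the unital $C^*$-algebra generated by $X$. The following assumption is in force throughout.
\begin{enumerate}
\item[(H)] The variables $X_1,\dots,X_n$ are free and self-adjoint. The distribution $\mu_j$ of each $X_j$ is absolutely continuous, and its support is a compact interval.
\end{enumerate}

By a \emph{tuple} we mean an $n$-tuple of bounded self-adjoint operators on some Hilbert space. For tuples $Y_k$ we write $Y_k\to X$ if
\[
\limsup_{k\to\infty}\|P(Y_k)\|\leq\|P(X)\|
\]
for every non-commutative polynomial $P$. A \emph{pencil} from $H$ to $H'$, where $H,H'$ are separable Hilbert spaces, is an expression
\[
L(y_1,\dots,y_n)=A_0\otimes1+\sum_{j=1}^nA_j\otimes y_j,\qquad A_0,\dots,A_n\in B(H,H').
\]
A pencil from $H$ to $H$ is \emph{regular} if, whenever $Y_k\to X$, the operators $L(Y_k)$ are invertible for large $k$, with uniformly bounded inverses. The \emph{analytic functions of $X$} are the elements of
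\[
\cO:=\big\{(u^*\otimes1)L(X)^{-1}(v\otimes1):\ L\text{ regular},\ u,v\in H\big\}.
\]
The definition is modelled on the realization formulas of \cite{AM,AMS}. By Lemma \ref{lem:closure}, $\cO$ is a $*$-subalgebra of $\cC$ that contains the $X_j$, and each $M_m(\cO)$ is closed under holomorphic functional calculus. For example, $\cO$ contains $\log(e^{X_1}+e^{X_2})$. It also contains the self-normalized sum of any self-adjoint $b_1,\dots,b_k\in\cO$, free or not, for which $\sum b_i^2$ is invertible in $\cC$. Such operations can be nested to any depth.

Distributions of $m\times m$ matrices over $\cA$ are taken with respect to $\tr_m\otimes\varphi$.

\begin{theorem}\label{thm:main}
Assume \textup{(H)}, and let $a\in M_m(\cO)$ be self-adjoint. Then the distribution $\mu_a$ has no singular continuous part, and the mass of each atom is a multiple of $1/m$. In particular, every non-scalar self-adjoint element of $\cO$ has an absolutely continuous distribution.
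\end{theorem}

The assertion on atoms is a by-product in the spirit of \cite{AMTS,BMM}. Applied to $a^*a$, it shows that every non-zero $a\in\cO$ is injective. The main assertion is the absence of a singular continuous part. For bounded densities, we obtain quantitative information as well.

\begin{theorem}\label{thm:quant}
Assume \textup{(H)}, and suppose that $\mu_1,\dots,\mu_n$ have bounded densities. Let $a\in M_m(\cO)$.
\begin{enumerate}[(i)]
\item If $a$ is self-adjoint, then $\mu_a$ has a locally bounded density outside a countable compact set.
\item If $a$ is injective, in particular if $m=1$ and $a\neq0$, then there are $C>0$ and $r\in\mathbb{N}$ such that
\[
\mu_{|a|}([0,\varepsilon])\leq C\varepsilon^{1/r}\qquad\text{for all }\varepsilon>0.
\]
Hence $a^{-1}\in\mathcal{L}^p$ for $0<p<1/r$, and the Fuglede--Kadison determinant of $a$ is positive.
\end{enumerate}
\end{theorem}

For the self-normalized sum, the exceptional set is empty.

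\begin{cor}\label{cor:sns}
Assume \textup{(H)}, and let $n\geq2$. Then $V_n$ is invertible in $\cC$, and $U_n$ has an absolutely continuous distribution. Its density is bounded if the densities of $\mu_1,\dots,\mu_n$ are bounded.
\end{cor}

Theorem \ref{thm:main} also applies to operators of infinite range on the free group $\mathbb{F}_n$. Examples are the Markov operators of non-trivial symmetric random walks with an exponential moment.

\begin{cor}\label{cor:group}
Let $a\in C_r^*(\mathbb{F}_n)$ be self-adjoint and non-scalar. Suppose that $a=\sum_gc_g\lambda(g)$ with $\sum_g|c_g|R^{|g|}<\infty$ for some $R>1$, or that $a$ arises from such series by algebraic operations and holomorphic functional calculus. Then $a$ has purely absolutely continuous spectrum on $\ell^2(\mathbb{F}_n)$.
\end{cor}

Let us describe the proof of Theorem \ref{thm:main}. Write $a=F(X)$. A commutator estimate shows that the singular part of $\mu_a$ is carried by critical values of $(Y,\psi)\mapsto\langle\psi,F(Y)\psi\rangle/\|\psi\|^2$, where $Y$ runs over tuples of operators. We need these values to form a countable set. In infinite dimensions, however, even Sard's theorem fails \cite{Kup}.

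We show that each relevant critical value is already a critical value over matrices of some finite size. A critical point singles out a restriction of the pencil that represents $a$. Freeness forces a minimal such restriction to have index zero (Proposition \ref{prop:dense}). A variational argument then turns its approximate kernel at $X$ into an exact kernel at a tuple of self-adjoint matrices (Proposition \ref{prop:zero}).

\subsection*{Organization}
Section \ref{sec:prelim} collects quoted results and three preparatory lemmata. Section \ref{sec:pencils} develops the theory of pencils with operator coefficients. Theorems \ref{thm:main} and \ref{thm:quant} are proved in Section \ref{sec:proofs}, and the corollaries in Section \ref{sec:cor}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and quoted results}

The algebra $\cA$ acts on $L^2:=\mathcal{L}^2(\cA,\varphi)$, with trace vector $\Omega$ and commutant $\cA'$. Inner products are linear in the second argument, tensor products of $C^*$-algebras are minimal, and $\Kc$ denotes the compact operators. We often omit tensor factors $1$. For a tuple $Y$, let $\|Y\|$ be the largest norm of an entry. The pencil with coefficients $A_j^*$ is denoted by $L^*$, and $[n]:=\{1,\dots,n\}$.

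An \emph{$\cA$-operator} is a bounded operator $H\otimes L^2\to H'\otimes L^2$ that commutes with $\cA'$. We put $E:=\mathrm{id}\otimes\varphi$ and $\tau:=\Tr\otimes\varphi$. For an $\cA$-operator, $\dim\ker$ is the value of $\tau$ on the kernel projection.

Let $\xi\in H\otimes\cK$. Its \emph{slices} $\xi[h]\in H$, $h\in\cK$, are defined by $\langle w,\xi[h]\rangle=\langle w\otimes h,\xi\rangle$. Their closed span $\supp\xi$ is the smallest closed subspace $K$ with $\xi\in K\otimes\cK$. It is also the closure of the range of the partial trace $\rho_\xi:=\Tr_{\cK}(\xi\xi^*)$.

Suppose that $b:H_0\otimes L^2\to H\otimes L^2$ is an $\cA$-operator with $\tau(b^*b)<\infty$, and let $(e_i)$ be an orthonormal basis of $H_0$. Since $\varphi$ is tracial, the vector $\widehat b:=\bigoplus_ib(e_i\otimes\Omega)\in H\otimes\bigoplus_iL^2$ satisfies
\begin{equation}\label{eq:hat}
\|\widehat b\|^2=\tau(b^*b),\qquad\rho_{\widehat b}=E(bb^*).
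\end{equation}

We use the following results. Strong convergence means convergence of the traces and the norms of all $*$-polynomials, and all traces are faithful.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:CM} If deterministic matrices converge strongly, then almost surely they do so jointly with independent Haar unitary matrices. The limits of the latter are Haar unitaries, free from each other and from the remaining limits \cite{CM}.
\item\label{F:Sk} Suppose that $Y_N$ converges strongly to $X$, and that $\alpha$ is a tuple of fixed distribution, free from $Y_N$ and from $X$. Then $(Y_N,\alpha)$ converges strongly to $(X,\alpha)$ \cite{Pis,Sko}.
\item\label{F:ex} As a reduced free product of commutative algebras, $\cC$ is exact \cite{Dyk}. Thus the kernel of $B(H)\otimes\cC\to(B(H)/\Kc)\otimes\cC$ is $\Kc\otimes\cC$.
\item\label{F:Br} Let $\cN$ be a tracial $W^*$-probability space. For $\cN$-operators $T$ that are invertible modulo $\Kc\otimes\cN$, the index $\dim\ker T-\dim\ker T^*$ is finite, additive under products, and locally constant in norm \cite{Bre}, \cite[Appendix B]{PR}.
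\item\label{F:Sard} A real-analytic function on an open subset of $\mathbb{R}^d$ has at most countably many critical values \cite{Sou}.
\end{enumerate}

\subsection{The algebra of analytic functions}

\begin{lem}\label{lem:closure}
The set $\cO$ is a unital $*$-subalgebra of $\cC$ containing $X_1,\dots,X_n$, and each $M_m(\cO)$ is closed under holomorphic functional calculus. Moreover, let $b_1,\dots,b_d\in\cO$ and $R>\max_i\|b_i\|$. Then $\sum_wc_wb^w\in\cO$ whenever $\sum_w|c_w|R^{|w|}<\infty$, where $w$ runs over the words in $d$ letters.
\end{lem}

\begin{proof}
Let $F(Y)=u^*L(Y)^{-1}v$ with $L$ regular, and let $Y_k\to X$, with $Y_k$ acting on $\cH_k$. Sending $X$ to the class of $(Y_k)$ defines a $*$-homomorphism from $\cC$ to $\prod B(\cH_k)/\bigoplus B(\cH_k)$. At $X$, and at $Y_k$ for large $k$, the spectrum of $L^*L$ lies in a fixed compact subset of $(0,\infty)$. Since $L^{-1}=(L^*L)^{-1}L^*$, the function $F$ is a uniform limit of polynomials on these tuples. Hence $F(X)\in\cC$, and $F(X)$ is mapped to the class of $(F(Y_k))$.

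It follows that $\limsup\|F(Y_k)\|\leq\|F(X)\|$. It also follows that, for large $k$, the resolvents of $F(Y_k)$ are uniformly bounded on any given compact subset of the resolvent set of $F(X)$. The same holds for matrices of such functions.

Now take finitely many functions $F_i=u_i^*L_i^{-1}v_i$ of this kind, take $B_0,B_i\in B(H)$, and put $M(Y):=B_0+\sum_iB_i\otimes F_i(Y)$. This is the Schur complement of the upper left corner of the pencil
\[
\begin{pmatrix}\bigoplus_i1_H\otimes L_i&(1_H\otimes v_i)_i\\-(B_i\otimes u_i^*)_i&B_0\end{pmatrix}.
\]
If $M(Y_k)^{-1}$ exists and is bounded for large $k$ whenever $Y_k\to X$, then this pencil is regular. All matrix coefficients of $M(X)^{-1}$ then belong to $\cO$. We apply this twice.

For the power series, write $b_i=F_i(X)$. With matrix units $e_{l,l+1}$, let $M$ be the direct sum over all words $w$ of $1-R^{-1}\sum_{l\leq|w|}e_{l,l+1}\otimes F_{w_l}$. The Neumann series bounds its inverse. At $X$, the upper right entry of the inverse of the $w$-th block is $R^{-|w|}b^w$. Each $c_wR^{|w|}$ is a product of two numbers of modulus $(|c_w|R^{|w|})^{1/2}$, and these form square-summable families. So the series is a matrix coefficient of $M(X)^{-1}$. In particular, $\cO$ is an algebra.

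For the functional calculus of $F(X)\in M_m(\cO)$, take $M(Y)=z-F(Y)$ with coefficient space $L^2(\gamma)\otimes\C^m$, where $z$ is the coordinate on the contour $\gamma$. The entries of the Cauchy integral are matrix coefficients of $M(X)^{-1}$.

Finally, adjoints come from $L^*$, and the regular pencil $1-e_{1,2}\otimes y_j$ yields $1$ and $X_j$.
\end{proof}

Note that the functions constructed in this proof obey the expected formulas at $Y_k$ too, for large $k$, whenever $Y_k\to X$.

\subsection{Matrix models}

To transfer indices from $X$ to matrices, we connect the two by paths.

\begin{lem}\label{lem:model}
There are tuples $Y_N$ of $N\times N$ matrices converging strongly to $X$, tracial $W^*$-probability spaces $\cN_N\supset M_N(\C)$, and tuples $Y_N(t)$ in $\cN_N$, $t\in[0,1]$, with the following properties.
\begin{enumerate}[(i)]
\item We have $Y_N(0)=Y_N$, and $Y_N(1)$ has the joint distribution of $X$.
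\item The maps $t\mapsto Y_N(t)$ are Lipschitz in norm, uniformly in $N$.
\item If $N_k\to\infty$ and $t_k\in[0,1]$, then $Y_{N_k}(t_k)\to X$.
\end{enumerate}
\end{lem}

\begin{proof}
The quantile function $q_j$ of $\mu_j$ is continuous on $[0,1]$, because $\supp\mu_j$ is a compact interval. By \ref{F:CM}, there are unitary matrices $O_{N,j}$ such that the matrices $Y_{N,j}:=O_{N,j}\diag(q_j(l/N))_{l\in[N]}O_{N,j}^*$ converge strongly to $X$. The element
\[
Y_{N,j}':\ s\mapsto O_{N,j}\diag\big(q_j((l-s)/N)\big)_{l\in[N]}O_{N,j}^*
\]
of $M_N(\C)\otimes L^\infty[0,1]$ has distribution $\mu_j$, and $\|Y_{N,j}'-Y_{N,j}\|\to0$.

Obtain $\cN_N$ from $M_N(\C)\otimes L^\infty[0,1]$ by freely adjoining free variables $\alpha_1,\dots,\alpha_n$, each uniformly distributed on $[-\pi,\pi]$. Put
\[
Y_{N,j}(t):=e^{it\alpha_j}\big((1-t)Y_{N,j}+tY_{N,j}'\big)e^{-it\alpha_j}.
\]
Property (ii) is clear, and (i) holds because the $e^{i\alpha_j}$ are free Haar unitaries. In (iii) we may assume $t_k\to t$. By \ref{F:Sk}, the tuples $Y_{N_k}(t_k)$ converge strongly to $(e^{it\alpha_j}X_je^{-it\alpha_j})_j$. These variables are free with distributions $\mu_j$, so they form a copy of $X$.
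\end{proof}

The tuples $Y_N$ and $Y_N(t)$ are fixed from now on.

\subsection{A commutator estimate}

Let $f_j$ be the density of $\mu_j$. For $M>0$, put
\[
p_{j,M}:=\mathbf{1}_{\{f_j\leq M\}}(X_j),\qquad E_{j,M}(y):=E(p_{j,M}\,y\,p_{j,M}).
\]
We have $p_{j,M}\uparrow1$ and $E_{j,M}(y)\to E(y)$ in norm as $M\to\infty$. By traciality, $0\leq E_{j,M}(y)\leq E(y)$ for $y\geq0$. The next lemma uses a truncated form of Voiculescu's dual systems \cite{Voi98}. Related estimates underlie \cite{BM,CS,MSW,MSY}.

\begin{lem}\label{lem:comm}
Let $L$ be a pencil from $H$ to $H'$. Let $b$ and $c$ be $\cA$-operators with values in $H\otimes L^2$ and $H'\otimes L^2$, respectively. Then, for $j\in[n]$,
\[
\big\|E_{j,M}(cc^*)^{1/2}A_jE_{j,M}(bb^*)^{1/2}\big\|\leq\pi M\big(\|L(X)^*c\|\|b\|+\|c\|\|L(X)b\|\big).
\]
\end{lem}

\begin{proof}
Put $\chi:=\mathbf{1}_{\{f_j\leq M\}}$. On $L^2(\mu_j)$, define
\[
D_0\psi(s):=\chi(s)\,\mathrm{p.v.}\!\int\frac{\chi(t)\psi(t)}{s-t}\,\mu_j(dt).
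\]
The $L^2$-bound for the Hilbert transform gives $\|D_0\|\leq\pi M$. Moreover, $[X_j,D_0]$ is the rank one operator $\chi\chi^*$.

By freeness, multiplication identifies $L^2$ with $\cH_j\otimes L^2(\mu_j)$. Here $\cH_j$ is spanned by $\Omega$ and the reduced words whose last letter does not come from $X_j$. The space $\cH_j$ is invariant under $X_k$ for $k\neq j$, and $\cH_j\ominus\C\Omega$ is invariant under $X_j$. Hence $D:=1\otimes D_0$ satisfies $[X_k,D]=\delta_{jk}\chi\chi^*$, where $\chi$ is identified with $p_{j,M}\Omega$.

Writing $Jw:=w\otimes\chi$, we obtain
\[
c^*\big(L(X)D-DL(X)\big)b=(J^*c)^*A_j(J^*b).
\]
Since $J^*bb^*J=E_{j,M}(bb^*)$, and likewise for $c$, polar decomposition gives the claim.
\end{proof}

\section{Pencils with operator coefficients}\label{sec:pencils}

A pencil $L$ from $H$ to $H'$ is called \emph{semi-Fredholm} on a family of tuples if there are a finite rank projection $P$ on $H$ and $c>0$ such that
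\begin{equation}\label{eq:sf}
L(Y)^*L(Y)+P\otimes1\geq c
\end{equation}
for all $Y$ in the family. For a single tuple in a unital $C^*$-algebra $\mathcal{B}$, this is equivalent to left invertibility of $L(Y)$ modulo $\Kc\otimes\mathcal{B}$. The property is stable under small perturbations of the tuples and under finite rank perturbations of $A_0$. It passes from $X$ to all tuples $\pi(X)$, with the same $P$ and $c$, where $\pi$ is any unital representation of $\cC$.

We call $L$ \emph{tame} if it is semi-Fredholm on $\{Y_N(t):N\geq N_0,\ t\in[0,1]\}$ for some $N_0$. By Lemma \ref{lem:model}, regular pencils are tame, and tame pencils are semi-Fredholm at $X$.

For a closed subspace $K\subset H$, let $L_K$ be the restriction of $L$, viewed as a pencil from $K$ to
\[
W_K:=\overline{A_0K+A_1K+\dots+A_nK}.
\]
Restrictions inherit \eqref{eq:sf}, with $P$ replaced by the projection onto $P_KPH$. Here $P_K$ is the projection onto $K$. We record that if $H'=W_H$, then
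\begin{equation}\label{eq:gen}
L(Y)^*\eta=0\ \text{ and }\ A_j^*\eta=0\text{ for all }j\in[n]\quad\Longrightarrow\quad\eta=0,
\end{equation}
because the assumptions also give $A_0^*\eta=0$.

\subsection{Null vectors and minimal pencils}

A \emph{null vector} of $L$ is a non-zero $\xi\in H\otimes\cK$ such that $L(\pi(X))\xi=0$ for some unital representation $\pi$ of $\cC$ on $\cK$. If $L$ has a null vector, then $L(X)$ is not bounded below.

Null vectors arise as limits. Fix a free ultrafilter, and let $Y_k\to X$, with $Y_k$ acting on $\cH_k$. Then $\pi(X):=(Y_k)_k$ defines a representation of $\cC$ on the ultraproduct $\cK$ of the spaces $\cH_k$. A bounded sequence $\xi_k\in H\otimes\cH_k$ is \emph{tight} if $\inf_Q\limsup_k\|(1-Q)\xi_k\|=0$, where $Q$ runs over the finite rank projections on $H$. By taking the ultraproduct of each coordinate in a basis of $H$, a tight sequence defines a \emph{limit} $\xi\in H\otimes\cK$.

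Along the ultrafilter, we have $\rho_{\xi_k}\to\rho_\xi$ in trace norm and
\begin{equation}\label{eq:lim}
\langle\xi_k',(B\otimes Z_k)\xi_k\rangle\to\langle\xi',(B\otimes(Z_k)_k)\xi\rangle
\end{equation}
for tight $(\xi_k),(\xi_k')$, any $B\in B(H)$, and any bounded sequence $(Z_k)$. Both facts are clear if $H$ is finite-dimensional and follow by truncation in general.

\begin{lem}\label{lem:limit}
Let $Y_k\to X$, and let $L$ be semi-Fredholm on $\{Y_k\}$. If $(\xi_k)$ is bounded and $L(Y_k)\xi_k\to0$, then $(\xi_k)$ is tight, and its limit satisfies $L(\pi(X))\xi=0$.
\end{lem}

\begin{proof}
Let $Y:=\bigoplus_kY_k$ and $G:=L(Y)^*L(Y)+P$. Then $\xi_k-G^{-1}P\xi_k\to0$. As $G^{-1}P\in\Kc\otimes C^*(1,Y)$, the norm $\|(1-Q)G^{-1}P\|$ can be made arbitrarily small. This is tightness, and \eqref{eq:lim} gives the rest.
\end{proof}

A pencil from $H$ to $H'$ is \emph{minimal} if it has a null vector, all of its null vectors have support $H$, and $H'=W_H$.

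\begin{lem}\label{lem:minimal}
Let $L$ be semi-Fredholm at $X$, and let $\xi$ be a null vector. Then $L_K$ is minimal for some closed subspace $K\subset\supp\xi$.
\end{lem}

\begin{proof}
Consider the closed subspaces of $\supp\xi$ that contain the support of a null vector. By separability, the intersection of a chain of such subspaces is the intersection of a decreasing sequence $(K_k)$ from the chain. Choose unit null vectors supported in $K_k$. By Lemma \ref{lem:limit}, their limit is a null vector supported in $\bigcap_kK_k$. Zorn's lemma now applies.
\end{proof}

The next proposition relies on freeness. Its proof differentiates along a free conjugation of the variables, as in Voiculescu's liberation \cite{Voi99}.

\begin{prop}\label{prop:dense}
Let $L$ be minimal and semi-Fredholm at $X$. If $L(X)$ is injective, then it has dense range.
\end{prop}

\begin{proof}
Let $\cA$ act on the first tensor factor of
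\[
\cF:=\bigoplus_{r\geq0}L^2\otimes(\C^n\otimes L^2)^{\otimes r}.
\]
Define $l_j\zeta:=\Omega\otimes e_j\otimes\zeta$ and $s_j:=l_j+l_j^*$. Then $\cA,s_1,\dots,s_n$ are free in the vector state of $\Omega$; see \cite{Shl}. Hence $X(t):=(e^{its_j}X_je^{-its_j})_j$ has the distribution of $X$, and $L(X(t))$ is not bounded below.

Choose $t_k\downarrow0$ and unit vectors $\xi_k\in H\otimes\cF$ with $\|L(X(t_k))\xi_k\|\leq t_k^2$. Expanding in $t_k$ gives
\begin{equation}\label{eq:expand}
L(X)\xi_k+it_kB\xi_k=O(t_k^2),\qquad B:=\sum_{j=1}^nA_j\otimes(s_jX_j-X_js_j).
\end{equation}
In particular, $L(X)\xi_k\to0$. By Lemma \ref{lem:limit}, the limit $\xi\in H\otimes\cK$ of $(\xi_k)$ is a null vector. So $\supp\xi=H$.

We first show that the terms of $B$ containing $l_j^*$ are negligible. Let $p_\delta:=\mathbf{1}_{[0,\delta]}(|L(X)|)$. By \eqref{eq:sf}, the operator $P$ is injective on the range of $p_\delta$ if $\delta^2<c$, so $\tau(p_\delta)$ is finite. Since $L(X)$ is injective, $\tau(p_\delta)\to0$ as $\delta\to0$. For $b\in\cA$ we have
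\[
\|l_j^*bp_\delta\|^2=\|E(bp_\delta b^*)\|\leq\|b\|^2\tau(p_\delta),
\]
whereas $(1-p_\delta)\xi_k\to0$ for fixed $\delta$. Therefore $l_j^*b\xi_k\to0$.

Now let $\eta\in\ker L(X)^*\subset H'\otimes L^2$ and $j\in[n]$. Let $R$ be the adjoint of the map $\zeta\mapsto\eta\otimes e_j\otimes\zeta$ from $\cF$ to $H'\otimes\cF$. Since $RL(X)=0$, \eqref{eq:expand} gives $RB\xi_k\to0$. The terms containing $l_i$ with $i\neq j$ are annihilated by $R$. Thus
\begin{equation}\label{eq:R}
R\big(A_j\otimes(l_jX_j-X_jl_j)\big)\xi_k\to0.
\end{equation}
Write $\xi=\sum_iw_i\otimes\xi^{(i)}$ with an orthonormal basis $(w_i)$ of $H$. Define a Hilbert--Schmidt operator $T:L^2\to\cK$ by
\[
Th:=\sum_i\langle\eta,A_jw_i\otimes h\rangle\,\xi^{(i)}.
\]
In the limit, \eqref{eq:R} reads $\pi(X_j)T\Omega=TX_j\Omega$.

For $b'\in\cA'$ we may replace $\eta$ by $b'^*\eta$, which replaces $T$ by $Tb'$. Since $\cA'\Omega$ is dense, we obtain $\pi(X_j)T=TX_j$. So the compact operator $T^*T$ commutes with $X_j$. As $X_j$ has no eigenvectors in $L^2$, we get $T=0$. This means that $A_j^*\eta[h]$ is orthogonal to $\supp\xi=H$ for all $h$. Hence $A_j^*\eta=0$ for all $j\in[n]$, and $\eta=0$ by \eqref{eq:gen}.
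\end{proof}

\subsection{The index}

\begin{lem}\label{lem:index}
Let $L$ be semi-Fredholm at $X$, and suppose that $L(X)$ has dense range.
\begin{enumerate}[(i)]
\item The pencil $L^*$ is semi-Fredholm at $X$.
\item If $L$ is tame, then so is $L^*$. In this case, for all large $N$, the operator $L(Y_N)$ from $H\otimes\C^N$ to $H'\otimes\C^N$ is Fredholm of index $N\dim\ker L(X)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The column $T:=\binom{L(X)}{P}$, with values in $(H'\oplus PH)\otimes L^2$, is bounded below. So the projection $e:=1-T(T^*T)^{-1}T^*$ onto $\ker T^*$ belongs to $B(H'\oplus PH)\otimes\cC$. Since $L(X)^*$ is injective, a vector of $\ker T^*$ is determined by its second component. Hence $\tau(e)\leq\Tr P$.

It follows that $E(b^*eb)$ is of trace class for every $b\in\cC$. Thus the image of $e$ in $(B(H'\oplus PH)/\Kc)\otimes\cC$ is annihilated by all maps $\mathrm{id}\otimes\varphi(b^*\cdot b)$, and so it is zero. By \ref{F:ex}, we get $e\in\Kc\otimes\cC$. The upper left corner of $e$ now shows that $L(X)$ is right invertible modulo $\Kc\otimes\cC$.

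(ii) The tuples $(Y_N(t))_{N\geq N_0}$ form a norm-continuous path in $\mathcal{B}:=\prod_{N\geq N_0}\cN_N$. Let $\ell_t$ be the value of $L$ on this path, modulo $\Kc\otimes\mathcal{B}$. By tameness, $1-\ell_t(\ell_t^*\ell_t)^{-1}\ell_t^*$ is a continuous path of projections. It vanishes at $t=1$ by (i), and hence for all $t$. So $L^*$ is semi-Fredholm at each point of the path. By compactness of $[0,1]$, it is tame.

By \ref{F:Br}, the index of $L(Y_N(t))$ over $\cN_N$ does not depend on $t$. At $t=1$ it is $\dim\ker L(X)$. At $t=0$ it is the usual index of $L(Y_N)$ divided by $N$.
\end{proof}

\subsection{Kernels at self-adjoint matrices}

Suppose that a pencil has self-adjoint coefficients. We call a closed subspace $K$ \emph{isotropic} if $P_KA_jP_K=0$ for all $j\in[n]$. If an isotropic $K$ is the support of a null vector $\xi$, then $P_KA_0P_K\xi=P_KL(\pi(X))\xi=0$. So $P_KA_0P_K=0$ as well.

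The following proposition is the main step of the paper.

\begin{prop}\label{prop:zero}
Let $g$ be a tame minimal pencil from $K$ to $W$ such that $g(X)$ is injective. Then there are tuples $\widetilde Y_N$ of self-adjoint $N\times N$ matrices with $\|\widetilde Y_N-Y_N\|\to0$ such that $\ker g(\widetilde Y_N)\neq0$ for infinitely many $N$.
\end{prop}

\begin{proof}
Let $A_0,\dots,A_n$ be the coefficients of $g$. By Proposition \ref{prop:dense} and Lemma \ref{lem:index}, the operator $g(X)^*$ is injective, $g^*$ is tame, and $g(Y_N)$ has index zero for large $N$.

\emph{Step 1: A minimization.} For a tuple $Y$, put $\sigma(Y):=\inf_{\|\xi\|=1}\|g(Y)\xi\|$. We have $\sigma(X)=0$. Test $g(X)$ on finite sums $\sum_iw_i\otimes P_i(X)\Omega$ with polynomials $P_i$, and test $g(Y_N)$ on the corresponding vectors of $K\otimes L^2(M_N(\C),\tr_N)$. Convergence in distribution then gives $\sigma(Y_N)\to0$.

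Put $\kappa_N:=\sigma(Y_N)^{1/2}+1/N$. As in Ekeland's principle \cite{Eke}, let $\widetilde Y_N$ minimize the continuous coercive function
\[
Y\mapsto\sigma(Y)+\kappa_N\|Y-Y_N\|
\]
over all tuples of self-adjoint $N\times N$ matrices. Then $\|\widetilde Y_N-Y_N\|\leq\kappa_N\to0$ and $\sigma_N:=\sigma(\widetilde Y_N)\to0$.

For large $N$, any given tame pencil is semi-Fredholm on the segment from $Y_N$ to $\widetilde Y_N$, so it has the same index at both ends. In particular, $g_N:=g(\widetilde Y_N)$ is Fredholm of index zero. If $\sigma_N=0$ for infinitely many $N$, we are done. We therefore assume that $\sigma_N>0$ for all large $N$, and derive a contradiction.

Under this assumption, $g_N$ is invertible and $\|g_N^{-1}\|=1/\sigma_N$. By \eqref{eq:sf}, the number $\sigma_N^2$ lies below the essential spectrum of $g_N^*g_N$ for large $N$. So there are unit vectors with
\[
g_N\xi_N=\sigma_N\eta_N,\qquad g_N^*\eta_N=\sigma_N\xi_N.
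\]
Let $Z$ be a self-adjoint matrix and $j\in[n]$. The choice of $\widetilde Y_N$ gives
\[
\|(g_N+tA_j\otimes Z)\xi_N\|\geq\sigma_N-\kappa_N|t|\|Z\|,\qquad t\in\mathbb{R}.
\]
Differentiating at $t=0$, we find
\begin{equation}\label{eq:stat}
\big|\operatorname{Re}\langle\eta_N,(A_j\otimes Z)\xi_N\rangle\big|\leq\kappa_N\|Z\|.
\end{equation}

\emph{Step 2: An isotropic subspace.} The pencil
\[
G:=\begin{pmatrix}0&g^*\\g&0\end{pmatrix}
\]
on $K\oplus W$ is tame, has self-adjoint coefficients $B_0,\dots,B_n$, and is injective at $X$. Put $G_N:=G(\widetilde Y_N)$ and $\zeta_N:=(\xi_N,\eta_N)$, so that $G_N\zeta_N=\sigma_N\zeta_N$. By Lemma \ref{lem:limit}, the limit $\zeta=(\xi,\eta)$ is a null vector of $G$ with $\|\xi\|=\|\eta\|=1$.

Every self-adjoint finite rank operator $Z$ on the ultraproduct comes from a bounded sequence of self-adjoint matrices. Thus \eqref{eq:stat} and \eqref{eq:lim} give $\langle\zeta,(B_j\otimes Z)\zeta\rangle=0$ for $j\in[n]$. By linearity, this holds for all $Z$ of rank one. Hence $\Gamma:=\supp\zeta$ is isotropic, and $P_\Gamma B_jP_\Gamma=0$ for $j=0,\dots,n$.

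Since $\xi$ is a null vector of $g$, the first components of the vectors of $\Gamma$ are dense in $K$. If $(0,w)\in\Gamma$, isotropy therefore gives $w\perp A_jK$ for $j=0,\dots,n$. So $w=0$, that is,
\begin{equation}\label{eq:graph}
\Gamma\cap(0\oplus W)=0.
\end{equation}

By Lemma \ref{lem:minimal}, there is a subspace $\Gamma_0\subset\Gamma$ for which $G_{\Gamma_0}$ is minimal. Its target space $W_0:=\overline{\sum_{j=0}^nB_j\Gamma_0}$ is orthogonal to $\Gamma$. By \eqref{eq:graph}, the first component of a null vector of $G_{\Gamma_0}$ is non-zero, so it is a null vector of $g$. Hence the first components of $\Gamma_0$ are dense in $K$. It follows that the second components of $W_0$ are dense in $W$.

By Proposition \ref{prop:dense} and Lemma \ref{lem:index}, the operator $G_{\Gamma_0}(\widetilde Y_N)$ has index zero for large $N$. As a restriction of $G_N$ it is injective, and so it is onto. Thus
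\begin{equation}\label{eq:onto}
G_N^{-1}(W_0\otimes\C^N)\subset\Gamma\otimes\C^N.
\end{equation}

\emph{Step 3: The contradiction.} Let $\varepsilon>0$. By tightness, there is a finite rank projection $Q$ on $W$ with $\|(1-Q)\eta_N\|\leq\varepsilon/2$ for large $N$. Since the second components of $W_0$ are dense, there is a finite rank operator $C:W\to W_0$ whose second component is within $\varepsilon/2$ of $Q$ in norm. Put
\[
\zeta_N':=\sigma_NG_N^{-1}C\eta_N.
\]
These vectors are bounded, they lie in $\Gamma\otimes\C^N$ by \eqref{eq:onto}, and $G_N\zeta_N'\to0$. Let $\zeta'$ be their limit.

The first component of $\zeta_N'$ is the image of the second component of $C\eta_N$ under the contraction $\sigma_Ng_N^{-1}$. This contraction maps $\eta_N$ to $\xi_N$. So the first component of $\zeta-\zeta'$ has norm at most $\varepsilon$.

On the other hand, $\sigma_NG_N^{-1}$ is self-adjoint and fixes $\zeta_N$. Hence $\langle\zeta_N,\zeta_N'\rangle=\langle\zeta_N,C\eta_N\rangle$. In the limit, $\langle\zeta,\zeta'\rangle=\langle\zeta,C\eta\rangle=0$, because $W_0\perp\Gamma$. Therefore $\|\zeta-\zeta'\|\geq1$.

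After normalizing $\zeta-\zeta'$, we have for each $\varepsilon>0$ a unit null vector of $G$ that is supported in $\Gamma$ and whose first component has norm at most $\varepsilon$. Letting $\varepsilon\to0$, Lemma \ref{lem:limit} yields a null vector supported in $\Gamma\cap(0\oplus W)$. This contradicts \eqref{eq:graph}.
\end{proof}

\section{Analytic functions: Proofs of Theorems \ref{thm:main} and \ref{thm:quant}}\label{sec:proofs}

Let $a\in M_m(\cO)$. Taking the direct sum of the pencils of its entries, we write $a=F(X)$, where $F(Y)=u^*L(Y)^{-1}v$, the pencil $L$ is regular, and $u,v:\C^m\to H$.

If $a$ is self-adjoint, we replace $L$ by $\left(\begin{smallmatrix}0&L\\L^*&0\end{smallmatrix}\right)$ and both $u$ and $v$ by $2^{-1/2}\binom{v}{u}$. This replaces $F$ by $(F+F^*)/2$. So we may assume that $L$ has self-adjoint coefficients and that $u=v$. For $x\in\mathbb{R}$, we then put
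\[
L_x:=\begin{pmatrix}L&v\\v^*&x\end{pmatrix},\qquad\Xi(Y):=\begin{pmatrix}-L(Y)^{-1}v\\1\end{pmatrix},
\]
so that
\begin{equation}\label{eq:schur}
L_x(Y)\Xi(Y)=\begin{pmatrix}0\\x-F(Y)\end{pmatrix}.
\end{equation}
Whenever $L(Y)$ is invertible, $\Xi(Y)$ maps $\ker(x-F(Y))$ isomorphically onto $\ker L_x(Y)$.

The pencil $L_x$ is tame, because it differs from $L\oplus1$ by a constant of finite rank. Its coefficients $A_1,\dots,A_n$ do not depend on $x$. For a tuple $Z$ we have
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\Big|_{t=0}F(Y+tZ)=-\sum_{j=1}^n\Xi(Y)^*(A_j\otimes Z_j)\Xi(Y).
\end{equation}
We define the \emph{critical set}
\[
\Sigma:=\{x\in\mathbb{R}:\ L_x\text{ has a null vector with isotropic support}\}.
\]
Note that $\supp\xi$ is isotropic if and only if $\rho_\xi A_j\rho_\xi=0$ for all $j\in[n]$.

\begin{lem}\label{lem:sing}
The singular part of $\mu_a$ is concentrated on $\Sigma$. If $\mu_1,\dots,\mu_n$ have bounded densities, then $\mu_a$ has a bounded density near each point outside $\Sigma$.
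\end{lem}

\begin{proof}
Write $\Xi:=\Xi(X)$. For a Borel set $I$, put $b_I:=\Xi\mathbf{1}_I(a)$ and $\nu(I):=\tau(b_I^*b_I)$. Since $1\leq\Xi^*\Xi\leq\|\Xi\|^2$, the measure $\nu$ satisfies $m\mu_a\leq\nu\leq m\|\Xi\|^2\mu_a$.

Let $I=[x-\varepsilon,x+\varepsilon]$ with $\nu(I)>0$. By \eqref{eq:hat} and \eqref{eq:schur}, the unit vector $\xi_I:=\nu(I)^{-1/2}\,\widehat{b_I}$ satisfies $\|L_x(X)\xi_I\|\leq\varepsilon$. Its partial trace is $\rho_I:=E(b_Ib_I^*)/\nu(I)$. Put $\rho_{I,j,M}:=E_{j,M}(b_Ib_I^*)/\nu(I)$. As $\|L_x(X)b_I\|\leq\varepsilon$, Lemma \ref{lem:comm} gives
\begin{equation}\label{eq:rho}
\|\rho_{I,j,M}A_j\rho_{I,j,M}\|\leq2\pi M\|\Xi\|\frac{\varepsilon}{\nu(I)}.
\end{equation}

The operator $\rho_I-\rho_{I,j,M}$ is positive with trace $\nu_{j,M}(I)/\nu(I)$, where
\[
\nu_{j,M}(I):=\tau\big((1-p_{j,M})b_Ib_I^*\big).
\]
The measures $\nu_{j,M}\leq\nu$ decrease to zero as $M\to\infty$. So their densities $h_{j,M}$ with respect to $\nu$ tend to zero $\nu$-almost everywhere.

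By the differentiation theorem for measures, almost every $x$ with respect to the singular part of $\nu$ satisfies
\[
\frac{\nu(I)}{\varepsilon}\to\infty,\qquad\frac{\nu_{j,M}(I)}{\nu(I)}\to h_{j,M}(x)\qquad(\varepsilon\to0)
\]
for all $j\in[n]$ and $M\in\mathbb{N}$, as well as $\lim_Mh_{j,M}(x)=0$. For such $x$, \eqref{eq:rho} yields
\[
\limsup_{\varepsilon\to0}\|\rho_IA_j\rho_I\|\leq2\|A_j\|h_{j,M}(x)
\]
for every $M$. Hence $\rho_IA_j\rho_I\to0$. By Lemma \ref{lem:limit}, a limit of the vectors $\xi_I$ is a null vector of $L_x$ with isotropic support. So $x\in\Sigma$.

If the densities are bounded, then $\rho_{I,j,M}=\rho_I$ for a fixed large $M$. Suppose that $\mu_a$ has no bounded density near $x$. Then there are closed intervals $I_k$, with endpoints tending to $x$, such that $\nu(I_k)/|I_k|\to\infty$. We have $L_x(X)\xi_{I_k}\to0$, and $\rho_{I_k}A_j\rho_{I_k}\to0$ by \eqref{eq:rho}. As before, $x\in\Sigma$.
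\end{proof}

\begin{lem}\label{lem:count}
The set $\Sigma$ is compact and at most countable.
\end{lem}

\begin{proof}
The set $\Sigma$ lies in the spectrum of $a$. It is closed by Lemma \ref{lem:limit}, since the equations $\rho_\xi A_j\rho_\xi=0$ pass to limits.

The element $a$ has at most countably many eigenvalues. Let $x\in\Sigma$ not be one of them, so that $L_x(X)$ is injective. By Lemma \ref{lem:minimal}, there is an isotropic subspace $K$ on which the restriction of $L_x$ is minimal. We apply Proposition \ref{prop:zero} to this restriction. As $\widetilde Y_N\to X$, the operators $L(\widetilde Y_N)$ are invertible for large $N$. We obtain some $N$, a tuple $Y$ of self-adjoint $N\times N$ matrices with $L(Y)$ invertible, and a non-zero $\xi\in K\otimes\C^N$ with $L_x(Y)\xi=0$.

Write $\xi=\Xi(Y)\psi$, where $F(Y)\psi=x\psi$ and $\psi\neq0$. Consider the real-analytic function
\[
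\Phi_N(Y',\psi'):=\frac{\langle\psi',F(Y')\psi'\rangle}{\|\psi'\|^2}.
\]
It is defined for non-zero $\psi'\in\C^m\otimes\C^N$ and for $Y'$ in the open set of tuples of self-adjoint $N\times N$ matrices at which $L$ is invertible. At $(Y,\psi)$, its derivative in $\psi'$ vanishes because $\psi$ is an eigenvector. Its derivative in $Y'$ vanishes by \eqref{eq:deriv}, because $K$ is isotropic. So $x$ is a critical value of $\Phi_N$. The functions $\Phi_N$, $N\in\mathbb{N}$, do not depend on $x$, and \ref{F:Sard} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmata \ref{lem:sing} and \ref{lem:count}, the singular part of $\mu_a$ is concentrated on a countable set. Hence it is purely atomic.

Let $x$ be an atom, and let $p$ be the projection onto $\ker L_x(X)$. Then $\tau(p)=m\mu_a(\{x\})$. In the spirit of \cite{MSY}, we restrict $L_x$ to the closure $K$ of the range of $E(p)$. Call the resulting pencil $g$, with target space $W_K$. Since $E$ is faithful, $p\leq P_K\otimes1$. So $g(X)$ has the same kernel as $L_x(X)$.

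Let $q$ be the projection onto $\ker g(X)^*$. Apply Lemma \ref{lem:comm} to $g$ with $b=p$ and $c=q$, and let $M\to\infty$. This gives $E(q)A_jE(p)=0$, so $E(q)A_jK=0$ for $j\in[n]$. By faithfulness of $E$ and \eqref{eq:gen}, we get $q=0$.

Now Lemma \ref{lem:index}(ii) shows that $N\tau(p)$ is an integer for all large $N$. Therefore $\tau(p)$ is an integer. For $m=1$, an atom has mass one, which forces $a$ to be scalar.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quant}]
Part (i) follows from Lemmata \ref{lem:sing} and \ref{lem:count}.

For (ii), put $\theta_T(\varepsilon):=\tau(\mathbf{1}_{[0,\varepsilon]}(|T|))$ for an $\cA$-operator $T$. The min-max principle gives
\begin{equation}\label{eq:theta}
\theta_{ST}(\varepsilon\delta)\leq\theta_S(\varepsilon)+\theta_T(\delta);
\end{equation}
compare \cite[Lemma 2.13]{Lue}. If $T$ is invertible, then $\theta_T$ vanishes near zero.

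Call a pencil \emph{balanced} if it is semi-Fredholm at $X$ and its value at $X$ is injective with dense range. By Lemma \ref{lem:index}(i), this value is invertible modulo $\Kc\otimes\cC$, and its index is zero. The pencil
\[
\Lambda:=\begin{pmatrix}L&v\\u^*&0\end{pmatrix}
\]
is balanced, because $\Lambda(X)$ equals $1\oplus a$ up to invertible factors on both sides. For the same reason, it suffices to show $\theta_{\Lambda(X)}(\varepsilon)=O(\varepsilon^{1/r})$ as $\varepsilon\to0$, for some $r$. We do this in two steps.

\emph{Step 1: Minimal pencils.} Let $g$ be balanced and minimal, with coefficients $A_j$. We claim that $\theta(\varepsilon):=\theta_{g(X)}(\varepsilon)=O(\varepsilon)$. Let $p$ and $q$ be the spectral projections of $|g(X)|$ and $|g(X)^*|$ for $[0,\varepsilon]$. Both have trace $\theta(\varepsilon)$, which is finite for small $\varepsilon$.

Suppose that $\theta(\varepsilon)/\varepsilon\to\infty$ along a sequence $\varepsilon\to0$. By Lemma \ref{lem:limit}, the normalizations of $\widehat p$ and $\widehat q$ have limits $\xi$ and $\eta$, which are null vectors of $g$ and $g^*$. If $M$ bounds the densities, Lemma \ref{lem:comm} gives
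\[
\theta(\varepsilon)^{-2}\|E(q)A_jE(p)\|\leq\frac{2\pi M\varepsilon}{\theta(\varepsilon)}\to0.
\]
So $\rho_\eta A_j\rho_\xi=0$ for $j\in[n]$. By minimality, $\rho_\xi$ has dense range, and hence $A_j^*\eta=0$. This contradicts \eqref{eq:gen}.

\emph{Step 2: A finite triangular form.} Suppose that $\Lambda(X)$ is not invertible. Then it is not bounded below. By Lemmata \ref{lem:limit} and \ref{lem:minimal}, it has a minimal restriction $g=\Lambda_K$, which is balanced by Proposition \ref{prop:dense}. With respect to $K\oplus K^\perp$ and $W_K\oplus W_K^\perp$, we have
\begin{equation}\label{eq:tri}
\Lambda=\begin{pmatrix}g&B\\0&\Lambda_1\end{pmatrix}=\begin{pmatrix}1&0\\0&\Lambda_1\end{pmatrix}\begin{pmatrix}1&B\\0&1\end{pmatrix}\begin{pmatrix}g&0\\0&1\end{pmatrix}.
\end{equation}
Hence $\Lambda_1(X)$ is invertible modulo $\Kc\otimes\cC$, and it has index zero by \ref{F:Br}. Its adjoint is a restriction of $\Lambda(X)^*$, so it is injective. Thus $\Lambda_1$ is balanced. If $\Lambda_1(X)$ is not invertible, we repeat the construction to get $\Lambda_2$, and so on.

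We show that this process stops. Otherwise it produces increasing subspaces $K_i$ and $W_i$ such that $\Lambda(X)$ maps $K_i\otimes L^2$ onto a dense subspace of $W_i\otimes L^2$. Let $K_\infty$ and $W_\infty$ be the closures of their unions. The restriction $\Lambda_\infty$ of $\Lambda$, from $K_\infty$ to $W_\infty$, has dense range at $X$. By Lemma \ref{lem:index}(i), the pencil $\Lambda_\infty^*$ satisfies \eqref{eq:sf} at $X$ for some finite rank $P$.

The norm of $P$ on $W_\infty\ominus W_i$ tends to zero. So for large $i$, the operator $\Lambda_\infty(X)^*$ is bounded below on $(W_\infty\ominus W_i)\otimes L^2$. Equivalently, the compression of $\Lambda$ from $K_\infty\ominus K_i$ to $W_\infty\ominus W_i$ is surjective at $X$. This compression is a restriction of $\Lambda_i$, so it is also injective, and hence invertible, at $X$. But it has a null vector supported in $K_{i+1}\ominus K_i$, which is a contradiction.

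By \eqref{eq:tri}, $\Lambda(X)$ is therefore a product of invertible operators and of finitely many, say $r$, operators of the form $g(X)\oplus1$ with $g$ balanced and minimal. If $r=0$, there is nothing to prove. Otherwise, Step 1 and \eqref{eq:theta} give $\theta_{\Lambda(X)}(\varepsilon)=O(\varepsilon^{1/r})$.
\end{proof}

\section{Self-normalized sums and free groups: Proofs of Corollaries \ref{cor:sns} and \ref{cor:group}}\label{sec:cor}

For the self-normalized sum, the critical set can be computed directly.

\begin{proof}[Proof of Corollary \ref{cor:sns}]
We first show that
\begin{equation}\label{eq:inv}
\sum_{j=1}^n(X_j-c)^2\ \text{ is invertible for every }c\in\mathbb{R}.
\end{equation}
The column $(y_j-c)_{j\in[n]}$ is a pencil from $\C$ to $\C^n$ that is semi-Fredholm and injective at $X$. If \eqref{eq:inv} failed, this pencil would be minimal. By Proposition \ref{prop:dense}, it would have dense range at $X$. This is impossible, since the range projection has trace $1<n$. So $V_n$ is invertible, and $U_n\in\cO$ by Lemma \ref{lem:closure}.

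We represent $U_n$ by the function $F$ constructed in that lemma. Whenever $Y_k\to X$, the value $F(Y_k)$ is the self-normalized sum of $Y_k$ for large $k$. By Lemma \ref{lem:sing} and the compactness of the spectrum, it suffices to prove $\Sigma=\emptyset$.

Suppose that $x\in\Sigma$, with associated representation $\pi$ on $\cK$. Write $X_j,S,V,U$ for the images of $X_j,S_n,V_n,U_n$ under $\pi$. Let a prime denote the derivative when one $X_j$ is perturbed in a self-adjoint direction $Z\in B(\cK)$. By \eqref{eq:deriv}, there is a vector $\psi\neq0$ with $U\psi=x\psi$ and $\langle\psi,U'\psi\rangle=0$ for all $j$ and $Z$.

Put $\phi:=V^{-1/2}\psi$. Differentiating $S-xV=V^{1/2}(U-x)V^{1/2}$ and $V^2=\sum_iX_i^2$ gives
\[
\langle\phi,(Z-xV')\phi\rangle=0,\qquad VV'+V'V=X_jZ+ZX_j.
\]
The positive trace class operator $\rho:=\int_0^\infty e^{-sV}\phi\phi^*e^{-sV}ds$ satisfies $V\rho+\rho V=\phi\phi^*$. Hence $\langle\phi,V'\phi\rangle=\Tr((X_j\rho+\rho X_j)Z)$. As $Z$ is arbitrary, we get $\phi\phi^*=x(X_j\rho+\rho X_j)$, that is,
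\[
(V-xX_j)\rho+\rho(V-xX_j)=0,\qquad j\in[n].
\]

If $\rho w=\lambda w$ with $\lambda>0$, then $(\rho+\lambda)(V-xX_j)w=0$, and so $(V-xX_j)w=0$. Thus $xX_j=V$ on the closure $\mathcal{R}$ of the range of $\rho$. The space $\mathcal{R}$ is the closed span of the vectors $e^{-sV}\phi$, so it is non-zero and invariant under $V$. Since $V$ is invertible, $x\neq0$. Therefore all $X_j$ restrict to the same operator on $\mathcal{R}$. Any $c$ in the spectrum of that operator violates \eqref{eq:inv}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:group}]
Write the free generators as $\lambda(g_j)=e^{iX_j}$, where the $X_j$ are free and uniformly distributed on $[-\pi,\pi]$. Then (H) holds, and $e^{\pm iX_j}\in\cO$ have norm one. Lemma \ref{lem:closure} gives $a\in\cO$, so $\mu_a$ is absolutely continuous by Theorem \ref{thm:main}. Since the trace is faithful, the spectral projections of $a$ vanish on all Lebesgue null sets.
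\end{proof}

We close with two comments on the scope of the results.

\begin{rem}
\begin{enumerate}[(i)]
\item Theorem \ref{thm:main} needs absolute continuity of the $\mu_j$, as $a=X_1$ shows. If a support is disconnected, then $\cO$ contains non-trivial projections, so the statement on atoms fails. Analyticity cannot be replaced by smoothness. Indeed, let $h$ be smooth and strictly increasing, with $h'=0$ on a Cantor set of positive $\mu_1$-measure. Then the distribution of $h(X_1)$ has a singular continuous part.
\item For a semicircular $X_1$ and $r\geq2$, the element $X_1^r$ shows that the exceptional set in Theorem \ref{thm:quant}(i) is needed and that each exponent $1/r$ occurs. We do not know whether the exceptional set can always be taken finite. Our proofs do not cover self-normalized sums of unbounded variables.
\end{enumerate}
\end{rem}

\begin{thebibliography}{99}

\bibitem{AM} J.~Agler and J.~E.~McCarthy, \emph{Global holomorphic functions in several noncommuting variables}, Canad. J. Math. 67 (2015).

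\bibitem{AMS} M.~L.~Augat, R.~T.~W.~Martin, and E.~Shamovich, \emph{Operator realizations of non-commutative analytic functions}, arXiv:2404.16675.

\bibitem{AMTS} M.~L.~Augat, R.~T.~W.~Martin, M.~Tornes, and E.~Shamovich, \emph{Skew fields of non-commutative meromorphic functions affiliated to finite operator algebras}, arXiv:2610.21004.

\bibitem{BM} M.~Banna and T.~Mai, \emph{H\"older continuity of cumulative distribution functions for noncommutative polynomials under finite free Fisher information}, J. Funct. Anal. 279 (2020).

\bibitem{Bel} S.~T.~Belinschi, \emph{The Lebesgue decomposition of the free additive convolution of two probability distributions}, Probab. Theory Related Fields 142 (2008).

\bibitem{BV} H.~Bercovici and D.~Voiculescu, \emph{Regularity questions for free convolution}, Oper. Theory Adv. Appl. 104 (1998).

\bibitem{Bre} M.~Breuer, \emph{Fredholm theories in von Neumann algebras I, II}, Math. Ann. 178 (1968) and 180 (1969).

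\bibitem{BMM} E.~I.~Bunina, A.~Miasnikov, and K.~Muliarchyk, \emph{The strong Atiyah conjecture for torsion-free subgroups of hyperbolic groups}, arXiv:2612.29630.

\bibitem{CS} I.~Charlesworth and D.~Shlyakhtenko, \emph{Free entropy dimension and regularity of non-commutative polynomials}, J. Funct. Anal. 271 (2016).

\bibitem{CM} B.~Collins and C.~Male, \emph{The strong asymptotic freeness of Haar and deterministic matrices}, Ann. Sci. \'Ec. Norm. Sup\'er. 47 (2014).

\bibitem{Dyk} K.~J.~Dykema, \emph{Exactness of reduced amalgamated free product $C^*$-algebras}, Forum Math. 16 (2004).

\bibitem{Eke} I.~Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl. 47 (1974).

\bibitem{Kup} I.~Kupka, \emph{Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds}, Proc. Amer. Math. Soc. 16 (1965).

\bibitem{Lin} P.~A.~Linnell, \emph{Division rings and group von Neumann algebras}, Forum Math. 5 (1993).

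\bibitem{Lue} W.~L\"uck, \emph{$L^2$-Invariants: Theory and Applications to Geometry and $K$-Theory}, Springer, 2002.

\bibitem{MSW} T.~Mai, R.~Speicher, and M.~Weber, \emph{Absence of algebraic relations and of zero divisors under the assumption of full non-microstates free entropy dimension}, Adv. Math. 304 (2017).

\bibitem{MSY} T.~Mai, R.~Speicher, and S.~Yin, \emph{The free field: realization via unbounded operators and Atiyah property}, arXiv:1905.08187.

\bibitem{Neu} L.~Neufeld, \emph{Self-normalized sums in free probability theory}, arXiv:2406.13601.

\bibitem{PR} J.~Phillips and I.~Raeburn, \emph{An index theorem for Toeplitz operators with noncommutative symbol space}, J. Funct. Anal. 120 (1994).

\bibitem{Pis} G.~Pisier, \emph{Strong convergence for reduced free products}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 19 (2016).

\bibitem{Shl} D.~Shlyakhtenko, \emph{$A$-valued semicircular systems}, J. Funct. Anal. 166 (1999).

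\bibitem{SS} D.~Shlyakhtenko and P.~Skoufranis, \emph{Freely independent random variables with non-atomic distributions}, Trans. Amer. Math. Soc. 367 (2015).

\bibitem{Sko} P.~Skoufranis, \emph{On a notion of exactness for reduced free products of $C^*$-algebras}, J. Reine Angew. Math. 700 (2015).

\bibitem{Sou} J.~Sou\v{c}ek and V.~Sou\v{c}ek, \emph{Morse--Sard theorem for real-analytic functions}, Comment. Math. Univ. Carolinae 13 (1972).

\bibitem{Voi98} D.~Voiculescu, \emph{The analogues of entropy and of Fisher's information measure in free probability theory V}, Invent. Math. 132 (1998).

\bibitem{Voi99} D.~Voiculescu, \emph{The analogues of entropy and of Fisher's information measure in free probability theory VI}, Adv. Math. 146 (1999).

\end{thebibliography}

\end{document}
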